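\documentclass[leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\si}{\sigma}

\begin{document}

\title{Central Binomial Tails via the Last Tie}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an odd number $n$ of flips of a coin with bias $p<1/2$, Telgarsky wrote the
central binomial tail as a finite sum and as an infinite sum of weighted central
binomial coefficients. Both forms are derived here from one reflection: the tail
is half the probability that heads and tails are tied at some time after $n$.
The proof needs no recurrence, no identity between binomial coefficients, and no
power series.
\end{abstract}

\maketitle

\section{Introduction}
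Write $B(p,n)$ for the number of heads in $n$ independent flips of a coin which
lands heads with probability $p$, and put $\si=\sqrt{p(1-p)}$. The tail bounds
of Telgarsky~\cite{telgarsky} all rest on the following two expressions for the
probability that heads hold the majority.

\begin{thm}[{\cite[Theorem 1.1]{telgarsky}}]
\label{thm:main}
For every odd $n\geq1$ and every $p\in[0,1/2)$,
\begin{align}
\P[B(p,n)\geq n/2]
&=p-(1/2-p)\sum_{j=1}^{(n-1)/2}\binom{2j}{j}\si^{2j}\label{eq:finite}\\
&=(1/2-p)\sum_{j\geq(n+1)/2}\binom{2j}{j}\si^{2j}.\label{eq:infinite}
\end{align}
\end{thm}

The original proof computes how the tail changes from $n$ to $n+2$, adds up
these changes, and then applies a Taylor expansion. The proof given here instead
recognizes the summands. If the coin is flipped forever, then
$(1-2p)\binom{2j}{j}\si^{2j}$ is the probability that the \emph{last tie}
between heads and tails occurs at time $2j$. Before the last tie each side is
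equally likely to lead, and after it tails always lead. Even the constant $1-2p$
requires no separate work, since it is read off from the case $n=1$.

The entire proof is in Section~\ref{sec:proof}, and Section~\ref{sec:earlier}
(``Relationship to Earlier Work'') compares it with previous arguments and
credits its ingredients. The remaining sections are not needed for
Theorem~\ref{thm:main}. They apply the same idea to two further results of
\cite{telgarsky}: a pair of closed-form bounds, for odd $n$ and $p<1/2$
(Section~\ref{sec:bounds}), and the formulas for tails above the center, for odd
$n$ and $0<p\leq1/2$ (Section~\ref{sec:general}).

\section{Central Binomial Tails via Reflection}
\label{sec:proof}
Fix $p<1/2$, flip the coin forever, and let $S_t$ be the number of heads minus
the number of tails after $t$ flips, with $S_0=0$. For odd $n$, $S_n$ is nonzero
and $\P[B(p,n)\geq n/2]=\P[S_n>0]$.

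Almost surely $S_t<0$ for all large $t$. (This follows from the law of large
numbers, or directly: each string of $t$ flips with $S_t\geq0$ has probability
at most $\si^t$, so
$\P[S_t\geq0\text{ for some }t\geq T]\leq\sum_{t\geq T}(2\si)^t$, which tends to
$0$ since $2\si<1$.) Hence there is a last tie
\[
L=\max\{t\geq0:S_t=0\}.
\]
It is even, and the walk is negative after it.

\begin{lem}
\label{lem:half}
For odd $n$ and $p<1/2$,
\[
\P[S_n>0]=\tfrac12\,\P[L>n].
\]
\end{lem}
\begin{proof}
If $L<n$, then $S_n<0$. Consider then the event $[L=2j]$ with $2j>n$. It imposes
two independent conditions: the first $2j$ flips are balanced (exactly half are
heads), and the later flips, viewed as a new walk, never return to $0$. All
balanced strings of length $2j$ are equally likely, so exchanging heads and
tails in the first $2j$ flips is a probability-preserving bijection of this
event. It negates $S_n$, and therefore $\P[S_n>0,\,L=2j]=\frac12\P[L=2j]$. Now
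sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At $n=1$ the lemma reads $p=\frac12\P[L>0]$, so $\P[L=0]=1-2p$. The two
independent conditions above then give
\begin{equation}
\label{eq:law}
\P[L=2j]=\P[S_{2j}=0]\,\P[L=0]=(1-2p)\binom{2j}{j}\si^{2j}.
\end{equation}
By the lemma the tail equals $\frac12\P[L>n]$, which is \eqref{eq:infinite}.
Written as $p-\frac12\P[0<L<n]$, it is \eqref{eq:finite}.
\end{proof}

\begin{rem}
\label{rem:taylor}
The probabilities \eqref{eq:law} add up to one. Thus the expansion
$\sum_{j\geq0}\binom{2j}{j}\si^{2j}=(1-2p)^{-1}=(1-4\si^2)^{-1/2}$, an input to
the original proof, is here a consequence.
\end{rem}

\section{Relationship to Earlier Work}
\label{sec:earlier}
The proof in \cite[Section 2]{telgarsky} consists of three lemmas. The first
subtracts the probabilities of crossing the origin in the two directions, and
simplifies the binomial coefficients, to obtain for odd $n$
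\begin{equation}
\label{eq:rec}
\P[S_{n+2}>0]-\P[S_n>0]=(p-1/2)\binom{n+1}{(n+1)/2}\si^{n+1}.
\end{equation}
The second telescopes \eqref{eq:rec} into \eqref{eq:finite}, and the third
passes to \eqref{eq:infinite} through the expansion in Remark~\ref{rem:taylor}.
The recurrence is also a standard route to Condorcet's jury theorem; the
exposition of Shteingart et al.~\cite{shteingart} likewise derives it,
telescopes it, and evaluates the resulting series with a generating function.

That route can be shortened by trading the generating function for the fact that
the tail tends to $0$, as is suggested in \cite{telgarsky}. The derivation and
summation of \eqref{eq:rec} still remain. Section~\ref{sec:proof} removes these
as well, at the price of working with an infinite sequence of flips. The only
exact probabilities it takes as input are $\P[S_1>0]=p$ and
$\P[S_{2j}=0]=\binom{2j}{j}\si^{2j}$, and both formulas express the probability
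of the same event.

The ingredients are not new. Reflection of paths and decomposition at a last
visit are classical; see Feller~\cite[Chapter III]{feller}. The law
\eqref{eq:law} is known, and its generating function is recorded by
Schulte-Geers and Stadje~\cite[Remark 4.7]{sgs}. As an identity,
Lemma~\ref{lem:half} is equivalent to the formula for the success probability of
a Bitcoin double spend. Rosenfeld~\cite{rosenfeld} and Grunspan and
P\'erez-Marco~\cite{gpm} compute that probability by summing gambler's ruin
probabilities against a negative binomial law, and the latter authors express it
as an incomplete beta function. Closest in method is Wallstrom~\cite{wallstrom},
who uses symmetry after the \emph{first} tie to show that the equalization
probability of a P\'olya urn is twice a binomial tail. In continuous time,
Madan, Roynette and Yor~\cite{mry} interpret option prices as distribution
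functions of last passage times.

None of these results is assumed in Section~\ref{sec:proof}. The contribution of
this note is the observation that reflection up to the last tie, together with
its own case $n=1$, proves all of Theorem~\ref{thm:main}.

\section{Closed-form Bounds via the Last Tie}
\label{sec:bounds}
Theorem 3.7 of \cite{telgarsky} is proved there by squaring a series and
comparing Riemann sums. The last tie makes both steps unnecessary.

\begin{thm}
\label{thm:bounds}
For odd $n$ and $p<1/2$,
\[
\frac12\binom{n+1}{(n+1)/2}\si^{n+1}\leq\P[B(p,n)\geq n/2]\leq\frac{(2\si)^{n+1}}{2}.
\]
\end{thm}
The upper bound is the one in \cite[Theorem 3.7]{telgarsky}. The lower bound
stated there results from estimating the binomial coefficient above with
Stirling's formula.
\begin{proof}
By Lemma~\ref{lem:half}, it suffices to bound $\P[L>n]$. This is at least
$\P[S_{n+1}=0]$, which gives the lower bound. Since
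$\binom{2j+2}{j+1}\leq4\binom{2j}{j}$, repeated use of \eqref{eq:law} gives
$\P[L=2j+n+1]\leq(2\si)^{n+1}\P[L=2j]$, and summing over $j\geq0$ gives
$\P[L>n]\leq(2\si)^{n+1}$.
\end{proof}

\section{General Binomial Tails via Reflection}
\label{sec:general}
To move the threshold from $n/2$ to $n/2+k$, reflect the walk between its first
and last visits to the level $2k$. This yields the general formulas of
\cite{telgarsky} and explains their shape: the coefficient $1/2-p$ comes from
the last visit, and the correction $k/(2j)$ from the first. The proof is in
Appendix~\ref{sec:pf_general}.

\begin{thm}[{\cite[Theorem 8.1]{telgarsky}}]
\label{thm:general}
Let $n$ be odd, let $k$ be an integer with $0\leq k<n/2$, and set
\[
w_j=\P[S_{2j}=2k]=\left(\frac{p}{1-p}\right)^k\binom{2j}{j+k}\si^{2j}.
\]
For $p\in(0,1/2)$,
\begin{align}
\P[B(p,n)\geq n/2+k]
&=p^{2k+1}-\sum_{j=k+1}^{(n-1)/2}\left(\frac12-p-\frac{k}{2j}\right)w_j
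\label{eq:gfinite}\\
&=\sum_{j\geq(n+1)/2}\left(\frac12-p-\frac{k}{2j}\right)w_j.
\label{eq:ginfinite}
\end{align}
For $p=1/2$, \eqref{eq:gfinite} remains valid, and \eqref{eq:ginfinite} is
replaced by
\begin{equation}
\label{eq:gfair}
\P[B(1/2,n)\geq n/2+k]=\frac12-\sum_{j\geq(n+1)/2}\frac{k}{2j}\,w_j.
\end{equation}
\end{thm}

\appendix
\section{Proof of Theorem~\ref{thm:general}}
\label{sec:pf_general}
The tail in question is $\P[S_n>2k]$. Suppose first that $p<1/2$. By
Theorem~\ref{thm:main}, only $k\geq1$ needs treatment. Let $F$ and $G$ be the
times of the first and last visits to $2k$, both taken to be $\infty$ if there
is no visit.

The walk starts below $2k$ and is eventually negative, so $S_n<2k$ unless
$F<n<G$. For fixed values of $F$ and $G$ with $F<n<G$, the flips
$F+1,\dots,G$ form a uniformly random balanced string, and exchanging heads and
tails among them negates $S_n-2k$, which is nonzero. Hence
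\begin{equation}
\label{eq:FG}
\begin{split}
2\,\P[S_n>2k]=\P[F<n<G]&=\P[F<n]-\P[G<n]\\
&=\P[n<G<\infty]-\P[n<F<\infty],
\end{split}
\end{equation}
where the last step uses $\P[F<\infty]=\P[G<\infty]$.

The finite values of $F$ and $G$ are of the form $2j$ with $j\geq k$, and
\begin{equation}
\label{eq:FGlaw}
\P[G=2j]=(1-2p)\,w_j,\qquad \P[F=2j]=\frac kj\,w_j.
\end{equation}
The first formula follows from independence and $\P[L=0]=1-2p$, just as
\eqref{eq:law} does. The second is the classical first passage formula
\cite[Chapter III]{feller}, whose usual proof is as follows. Of the equally
likely strings with $j+k$ heads and $j-k$ tails, a fraction $(j-k)/(2j)$ end in
a tail, and all of these visit $2k$ before time $2j$. Exchanging heads and tails
after the first visit pairs them with the strings which visit $2k$ before time
$2j$ and end in a head. The fraction with no earlier visit is therefore
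$1-(j-k)/j=k/j$.

Inserting \eqref{eq:FGlaw} into the first line of \eqref{eq:FG} and halving
gives \eqref{eq:gfinite}, the term $j=k$ being $p\,w_k=p^{2k+1}$. The second
line likewise gives \eqref{eq:ginfinite}.

Lastly, for every admissible $k\geq0$, both sides of \eqref{eq:gfinite} are
continuous in $p$, so it also holds at $p=1/2$. There its left side tends to
$1/2$ as $n\to\infty$, by the central limit theorem, whence
\[
\frac12=2^{-2k-1}+\sum_{j\geq k+1}\frac{k}{2j}\,w_j.
\]
Subtracting this from \eqref{eq:gfinite} gives \eqref{eq:gfair}.\qed

\end{document}
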